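\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DL}{\mathcal{DL}^{4}_{\mathbf{D}}}
\newcommand{\DLL}{\mathcal{DL}^{4}(L)}
\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Oct}{\mathsf{O}}
\newcommand{\Mul}{\mathsf{M}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\PSp}{\textbf{PSpace}}
\newcommand{\ESp}{\textbf{ExpSpace}}

\title{Linear datatype groups in the description logic $\DL$: a complexity trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The description logic $\DL$ of Cantone, Longo, Nicolosi-Asmundo, and Santamaria allows concrete roles to be complemented. Its authors proposed to extend it with all Boolean operators on concrete roles and with datatype groups, that is, with predicates relating several data values. We determine how far this can be done for linear predicates over the reals with rational coefficients.

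Specifically, fix a finite set of linear forms and a sufficiently large bound on the arity of the predicates built from them. If every form has two variables, the forms generate a group of affine maps. Consistency is then \NP-complete when this group is finite, and \PSp-complete when it is infinite and virtually cyclic. In all other cases it is undecidable.
We also determine the decidable infinite sets of forms, prove \ESp-completeness for the forms $\pm x\pm y+c$, and show that $\sroiq$ with Boolean concrete roles has the same border of decidability.
Finally, we obtain undecidability for every polynomial equation having a real solution at which three partial derivatives are nonzero.
\end{abstract}

\section{Introduction}

Decidable fragments of set theory have given rise to several description logics with liberal role constructs. One of them is $\DL$, defined in \cite{CLNS15} on the basis of the stratified fragment $4LQS^R$ of \cite{CN13}. Its consistency problem is shown there to be decidable, and \NP-complete when role chains and cardinalities are bounded by a constant.

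Unlike its set-theoretic predecessors, $\DL$ has datatypes, although all its datatype predicates are unary. In the conclusions of \cite{CLNS15} it is proposed to add union and intersection of concrete roles, as well as \emph{datatype groups} \cite{PH03}, which supply predicates of higher arity. The first addition was made in \cite{CNS16}. As far as we know, the second has not been studied. Its most natural instance is linear arithmetic, which has also been proposed for OWL~2 \cite{PS12}.

In existing logics with datatype groups, reasoning on data comes down to solving finite conjunctions of predicates \cite{PH03,MH08}. In logics with $\omega$-admissible concrete domains, each individual likewise carries finitely many values \cite{LM07,BDK24}. The logic $\DL$ is different because a concrete role can be \emph{complemented}. Every data value is then linked to a given individual by either $T$ or $\neg T$, so a single individual can colour the whole data domain.

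In this paper we classify the sets of linear predicates that such a logic can support. An equation in two variables defines an affine map of the real line. For a finite set of such equations and predicates of bounded arity, consistency is \NP-complete, \PSp-complete, or undecidable, according as the group generated by these maps is finite, infinite and virtually cyclic, or not virtually cyclic. A single equation in three or more variables gives undecidability (Theorem~\ref{thm:tri}). For instance, each of the temperature conversions
\[
y=\tfrac95x+32 \qquad\text{and}\qquad y=x+273.15
\]
yields a \PSp-complete logic, while the two together yield an undecidable one. Theorem~\ref{thm:all} covers infinite sets of predicates and unbounded arity, and Theorem~\ref{thm:poly} treats polynomials. We further show that, if universal restrictions contain single linear comparisons, only the disequations matter for decidability, and that the border of decidability is the same for $\sroiq$ with Boolean concrete roles.

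The closest earlier results concern arithmetic with uninterpreted predicates. Building on work of Downey and Halpern, Horbach, Voigt, and Weidenbach \cite{HVW17} proved the universal fragment of linear arithmetic with one unary predicate undecidable, also over the reals. Voigt \cite{Voi17} obtained decidability, with predicates of any arity, for real difference constraints whose variables are bounded. With arbitrary quantifiers, real difference logic with a unary predicate is undecidable \cite{BFV23}. These results concern particular languages, whereas we treat every set of linear forms, with unbounded variables and counting. Our criterion resembles the one known for the domino problem on polycyclic groups (see \cite{ABJ18}). Here, however, the group need not be polycyclic or act freely, and the algorithms must handle a dense order and constants. Borrowed techniques are credited where they are used.

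Section~\ref{sec:prelim} recalls $\DL$ and the facts that we need. Section~\ref{sec:main} defines the extended logic and contains the theorems and their proofs. Section~\ref{sec:concl} lists some questions left open.

\section{Preliminaries}\label{sec:prelim}

All numbers are written in binary, and $\bowtie$ stands for one of $<$, $=$, $>$, unless stated otherwise.

\subsection{The description logic $\DL$}

We use one datatype, whose value space $\RR$ is the whole data domain. Its constants are the rationals $c$, and its facets are the comparisons with a constant. A \emph{datatype term} $t$ thus denotes a Boolean combination of intervals with rational or infinite endpoints. Concepts, abstract roles, and concrete roles are given by
\begin{align*}
C &::= A \mid \top \mid \bot \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \{a\} \mid \exists R.\mathit{Self} \mid \exists R.\{a\} \mid \exists P.\{c\},\\
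R &::= S \mid U \mid R^- \mid \neg R \mid R\sqcap R \mid R\sqcup R \mid R_{C|} \mid R_{|C} \mid R_{C|C} \mid id(C),\\
P &::= T \mid \neg P \mid P_{C|} \mid P_{|t} \mid P_{C|t},
\end{align*}
where $A,S,T,a$ are names, $U$ is the universal role, and subscripts restrict domain and range. A knowledge base is a finite set of:
\begin{itemize}
\item[-] inclusions and equivalences between terms of the same kind, and chain axioms $R_1\ldots R_n\sqsubseteq R$;
\item[-] statements that abstract roles are symmetric, asymmetric, reflexive, irreflexive, transitive, or disjoint, and that roles of either kind are functional;
\item[-] axioms $C\sqsubseteq\forall R.C'$, $\exists R.C'\sqsubseteq C$, $C\sqsubseteq{\leq_n}R.C'$, ${\geq_n}R.C'\sqsubseteq C$, and their analogues with $P.t$ in place of $R.C'$;
\item[-] assertions $a:C$, $(a,b):R$, $(a,c):P$, $c:t$, $a=b$, $a\neq b$.
\end{itemize}
An interpretation $\I$ has a nonempty abstract domain $\Delta^\I$, and the semantics is the standard one \cite{CLNS15}. In particular, $(\neg P)^\I=(\Delta^\I\times\RR)\setminus P^\I$. We write $P^\I(u)$ for $\{x:(u,x)\in P^\I\}$.

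\subsection{Linear forms and their groups}

A \emph{form} is a polynomial $\ell=a_1x_1+\dots+a_kx_k+b$ with rational coefficients, where $k\ge2$ and all $a_i\ne0$. If $k=2$, the form is \emph{binary}, and $\ell(x,y)=0$ is the graph of an affine bijection $g_\ell$ of $\RR$. For a set $L$ of binary forms, $G_L$ is the group generated by the maps $g_\ell$ with $\ell\in L$. A group is \emph{virtually cyclic} if it has a cyclic subgroup of finite index.

Let $\Oct$ be the set of binary forms with $g_\ell(x)=\pm x+c$ for some $c\in\QQ$. For rationals $p$ and $\lambda>1$, let $\Mul_{p,\lambda}$ be the set of binary forms with $g_\ell(x)=p\pm\lambda^e(x-p)$ for some $e\in\ZZ$. A set of forms is \emph{tame} if it is contained in $\Oct$ or in some $\Mul_{p,\lambda}$.

\begin{lemma}\label{lem:group}
Let $L$ be a set of binary forms. If $L$ is not tame, then $G_L$ contains
\begin{itemize}
\item[(i)] a nontrivial translation and a map of slope greater than $1$, or
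\item[(ii)] two maps with a common fixed point whose slopes are positive and multiplicatively independent.
\end{itemize}
If $L$ is finite, then it is tame if and only if $G_L$ is virtually cyclic.
\end{lemma}
\begin{proof}
Let $L$ not be tame. Some $g_\ell$ has slope other than $\pm1$, so $g_\ell^{2}$ or $g_\ell^{-2}$ is a map $g$ of slope greater than $1$. Let $p$ be its fixed point. If some $f\in G_L$ moves $p$, then $fgf^{-1}g^{-1}$ is a nontrivial translation, and (i) holds. Otherwise $G_L$ fixes $p$. The absolute values of its slopes form a subgroup of the free abelian group $\QQ_{>0}$. If this subgroup had one generator $\lambda>1$, we would have $L\subseteq\Mul_{p,\lambda}$. So its rank is at least $2$, and taking squares gives (ii).

In case (i), conjugation produces arbitrarily short translations. Hence, in both cases, $G_L$ has a noncyclic torsion-free abelian subgroup and is not virtually cyclic. Conversely, if $L$ is finite and tame, then $G_L$ lies in one of the virtually cyclic groups $\{\pm x+e/N : e\in\ZZ\}$ or $\{p\pm\lambda^e(x-p):e\in\ZZ\}$. \qed
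\end{proof}

Note that a finite $G_L$ contains only the identity and at most one reflection.

\subsection{Known results}

We rely on the following facts.
\begin{itemize}
\item[(K1)] It is $\Pi^0_1$-complete whether a finite set of Wang tiles tiles the plane or, equivalently, the quadrant $\NN^2$ \cite{Ber66}.
\item[(K2)] Consider equations $X_i=\varphi_i(X_1,\dots,X_n)$, $1\le i\le n$, over subsets of $\NN$, where the $\varphi_i$ use $\{0\}$, $\{1\}$, union, intersection, and elementwise addition. It is $\Pi^0_1$-complete whether $X_1$ is empty in the least solution. This is the emptiness problem for unary conjunctive grammars \cite{JO10}.
\item[(K3)] A monadic second-order formula over $(\NN,<)$ whose free variables are first-order defines an effectively semilinear relation. This follows from B\"uchi's translation into automata \cite{Buc62} and Parikh's theorem.
\item[(K4)] For rational $\lambda>1$, the existential theory of the ordered field $\RR$ with a predicate for $\lambda^{\ZZ}$ is decidable \cite{vdD85,GM25}.
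\end{itemize}

\section{The logic $\DLL$}\label{sec:main}

Let $L$ be a set of forms. An \emph{$L$-expression} $E(x_1,\dots,x_k)$ is a Boolean combination of atoms
\[
\ell(x_{i_1},\dots,x_{i_r})\bowtie0\quad(\ell\in L),\qquad x_i\bowtie x_j,\qquad x_i\bowtie c\quad(c\in\QQ).
\]
The logic $\DLL$ extends $\DL$ with union and intersection of concrete roles and, in the style of \cite{PH03}, with axioms
\begin{equation}\label{eq:ax}
C\sqsubseteq{\leq_m}P_1,\dots,P_k.E .
\end{equation}
Such an axiom holds in $\I$ if, for every $u\in C^\I$, at most $m$ tuples of $P_1^\I(u)\times\dots\times P_k^\I(u)$ satisfy $E$. We write $\forall P_1,\dots,P_k.E$ for ${\leq_0}P_1,\dots,P_k.\neg E$.

A knowledge base is \emph{$h$-ary} if $k\le h$ in all its axioms (\ref{eq:ax}). This puts no bound on role chains or cardinalities. It is \emph{plain} if it consists only of inclusions between concrete roles and of axioms $\top\sqsubseteq\forall P_1,\dots,P_k.(\ell(x_1,\dots,x_k)\neq0)$ with $\ell\in L$.

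\begin{theorem}\label{thm:tri}
Let $L$ be a finite set of forms, each with at most $h$ variables, where $h\ge2$. The consistency problem for $h$-ary $\DLL$-knowledge bases is
\begin{itemize}
\item[(a)] \NP-complete, if all forms are binary and $G_L$ is finite;
\item[(b)] \PSp-complete, if all forms are binary and $G_L$ is infinite and virtually cyclic;
\item[(c)] $\Pi^0_1$-complete, otherwise.
\end{itemize}
The lower bounds in (b) and (c) hold for plain knowledge bases.
\end{theorem}

When $L$ is infinite, we assume that the input uses only forms from $L$; the algorithm need not check this.

\begin{theorem}\label{thm:all}
Let $L$ be any set of forms. If $L$ is tame, the consistency problem for $\DLL$ is in \ESp. Otherwise it is undecidable, even for plain knowledge bases. For every $h\geq2$, its restriction to $h$-ary knowledge bases is \ESp-complete if $L=\Oct$, and \PSp-complete if $L=\Mul_{p,\lambda}$.
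\end{theorem}

The two theorems are proved in Sections~\ref{sec:sys}--\ref{sec:low}.

\subsection{Translating knowledge bases into set constraints}\label{sec:sys}

A \emph{set term} $B$ is a Boolean combination of set variables and of intervals with rational or infinite endpoints, singletons included. A \emph{system} over $L$ is a finite set of \emph{constraints}
\begin{equation}\label{eq:con}
\bigl|\{\bar x\in B_1\times\dots\times B_k : E(\bar x)\}\bigr|\le m ,
\end{equation}
where $E$ is an $L$-expression. A solution assigns arbitrary subsets of $\RR$ to the variables. We say that the tuples in (\ref{eq:con}) are \emph{counted}. The conditions $B\subseteq B'$ and $c\in B$ are constraints with $k=1$ and $m=0$. A system is \emph{plain} if all its other constraints have $m=0$ and an expression $\ell(x_1,\dots,x_k)=0$. It is \emph{$h$-ary} if $k\le h$ throughout.

\begin{lemma}\label{lem:sys}
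\begin{itemize}
\item[(a)] A system can be turned in polynomial time into a knowledge base that is consistent if and only if the system is solvable. Plainness and arity are preserved.
\item[(b)] There is a nondeterministic polynomial-time procedure that, given a knowledge base $\KB$, rejects or outputs a system, such that $\KB$ is consistent if and only if some output is solvable. Constraints with $k\ge2$ use only expressions of $\KB$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Regard the variables as concrete role names, and an interval $t$ as the role $(T\sqcup\neg T)_{|t}$. Inclusions become role inclusions, and the other constraints become axioms (\ref{eq:ax}) with $C=\top$. Every element of a model gives a solution, and every solution gives a one-element model.

(b) Restrict a model of $\KB$ to the elements named in $\KB$, or to any one element if none is named, and keep the data domain. By induction on terms, the new extension of each term is the restriction of the old one. All statements are universal conditions on these extensions, so they remain true.

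The procedure therefore guesses a domain $\Delta$ of size at most $|\KB|+1$, together with the interpretation of the individual, concept, and abstract role names and of the concepts $\exists P.\{c\}$ in $\KB$. It evaluates all concepts and abstract roles, and checks the statements about them. A chain axiom is checked by composing relations one at a time, and a cardinality restriction by counting.

For each $u\in\Delta$ and each concrete role name $T$, introduce a variable for $T^\I(u)$. Every $P^\I(u)$ is then described by a set term $P[u]$. Output $c\in P[u]$ or $c\notin P[u]$ according to the guess for $\exists P.\{c\}$. Output also the instances of the remaining statements at the relevant elements $u$; these are constraints (\ref{eq:con}). A model that agrees with the guesses gives a solution. Conversely, a solution completes the guesses to an interpretation. By induction on terms, the computed extensions are the true ones in it, so it is a model. \qed
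\end{proof}

\begin{lemma}\label{lem:re}
The unsolvable systems are recursively enumerable. A system is solvable over $\RR$ if and only if it is solvable over $\QQ$.
\end{lemma}
\begin{proof}
Treat each statement $x\in X$ as a propositional variable. A constraint amounts to a set of propositional formulae, one for every $m+1$ distinct tuples satisfying $E$. By compactness, a system is unsolvable over $\RR$ (or $\QQ$) exactly when it is unsolvable over some finite subset $Y$. The order of $Y$, its position relative to the endpoints, and the truth values of the atoms on $Y$ are described by finitely many rational linear equations and strict inequalities. These have a rational solution, so $Y$ can be chosen inside $\QQ$. Both claims follow. \qed
\end{proof}

\subsection{Upper bounds}\label{sec:up}

Let $\Sy$ be an $h$-ary system over a tame set $L$. We change coordinates by a rational translation or, in case (O) below, by a scaling that clears the denominators of the maps $g_\ell$ used in $\Sy$. Every atom then has the shape $x_i\bowtie c$ or $x_j\bowtie g(x_i)$, with $g$ in the group $H$ of the following table. The finite set $\Gamma$ consists of these constants $c$ and of the interval endpoints in $\Sy$.
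\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{case} & H & Z & D\\ \hline
\text{(F) } G_L \text{ finite} & \{\pm x\} & H(\Gamma\cup\{0\}) & (0,\infty)\\
\text{(O) } L\subseteq\Oct & \{\pm x+e:e\in\ZZ\} & H(\Gamma\cup\{0,\frac12\}) & (0,\frac12)\\
\text{(M) } L\subseteq\Mul_{p,\lambda} & \{\pm\lambda^ex:e\in\ZZ\} & H(\Gamma\cup\{0,1\}) & (1,\lambda)
\end{array}
\]
In each case $Z$ is closed and $H$-invariant. The components of $\RR\setminus Z$ are called \emph{gaps}, and a \emph{cell} is a gap or a point of $Z$. The gaps inside $D$ are \emph{basic}; there are at most $|\Gamma|+1$ of them. The intervals $g(D)$, $g\in H$, are pairwise disjoint, have their finite endpoints in $Z$, and cover $\RR\setminus Z$. Hence every gap equals $g(J)$ for exactly one $g\in H$ and one basic gap $J$.

Let $Y\subseteq\RR$ be finite. For a basic gap $J$, the set $Y_J=H(Y)\cap J$ has at most $|Y|$ elements. Given strictly increasing maps $\phi_J:Y_J\to J$, define a map $\theta$ on $H(Y)\cup Z$ by
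\[
\theta(z)=z\quad(z\in Z),\qquad \theta(g(\xi))=g(\phi_J(\xi))\quad(g\in H,\ \xi\in Y_J).
\]
We call $\theta$ a \emph{relocation} of $Y$. It keeps each point in its cell and is strictly increasing within each cell, so it is strictly increasing. It also commutes with $H$. Therefore it preserves the truth value of every atom of $\Sy$, and membership in every interval of $\Sy$.

An assignment is \emph{uniform} if it gives each variable a union of cells. Choose $h$ rational points in each basic gap, and let $W$ consist of $Z$ and of the $H$-orbits of these points. The next lemma adapts the uniform models of \cite{Voi17} to infinitely many cells.

\begin{lemma}\label{lem:unif}
If $\Sy$ is solvable, it has a uniform solution. A uniform assignment satisfies (\ref{eq:con}) if and only if no tuple of $W^k\setminus Z^k$ and at most $m$ tuples of $Z^k$ are counted.
\end{lemma}
\begin{proof}
Describe a solution by the map $\chi$ sending $x$ to the set of variables that contain $x$. Fix a nonprincipal ultrafilter $\mathcal U_J$ on each basic gap $J$. Let $\chi^*$ agree with $\chi$ on $Z$. On a gap $g(J)$, let it be constantly equal to the unique $v$ such that
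\[
A_{g,J}=\{\xi\in J:\chi(g(\xi))=v\}\in\mathcal U_J .
\]
Suppose that $m+1$ distinct tuples are counted in some constraint under $\chi^*$, and let $Y$ be the set of their entries. For each $J$, only finitely many gaps $g(J)$ meet $Y$. The intersection of the corresponding sets $A_{g,J}$ belongs to $\mathcal U_J$ and is thus infinite. Choose $\phi_J$ with values in it. The resulting relocation satisfies $\chi(\theta(y))=\chi^*(y)$ for all $y\in Y$. It therefore produces $m+1$ distinct tuples counted under $\chi$, a contradiction.

Under a uniform assignment, every relocation of a counted tuple is counted. A tuple outside $Z^k$ has infinitely many images under relocations, and one of them lies in $W^k\setminus Z^k$ because $k\le h$. This proves the second claim. \qed
\end{proof}

In cases (O) and (M) the set $W$ is infinite, and we arrange it along $\NN$. A \emph{discrete system} is defined like a system, except that its domain is $\NN$ and its atoms are $n_j\bowtie n_i+e$ and $n_i\bowtie c$, with $e,c\in\ZZ$. Its \emph{span} is the largest $|e|$.

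\begin{lemma}\label{lem:disc}
Solvability of an $h$-ary discrete system of size $s$ and span $d$ can be decided in space $(s+d)^{O(h^2)}$.
\end{lemma}
\begin{proof}
The constants and endpoints, the largest of which is $c_{\max}$, cut $\NN$ into at most $2s+1$ \emph{regions}: these numbers themselves and the stretches left between and around them. Fix an assignment and a constraint. A \emph{partial tuple at time $n$} is a family $(n_i)_{i\in I}$ with $I\subseteq\{1,\dots,k\}$, $n_i<n$, and $n_i\in B_i$. Its \emph{profile} records $I$, the regions of the $n_i$, and the differences $n_i-n_j$ and $n-n_i$, truncated to $[-d-1,d+1]$. There are $(s+d)^{O(h^2)}$ profiles. When $I=\{1,\dots,k\}$, the profile determines whether $E$ holds.

The \emph{state} at time $n$ stores $\min(n,c_{\max}+1)$ and, for every constraint and profile, the number of partial tuples with that profile, capped at $m+1$. A partial tuple at time $n+1$ arises in exactly one way from one at time $n$, by giving the value $n$ to a possibly empty set of new coordinates $i$ with $n\in B_i$. Its profile depends only on the old profile, this set, and the region of $n$. So the next state can be computed from the current state and the set of variables containing $n$.

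Call a state \emph{bad} if, for some constraint, it records more than $m$ complete tuples satisfying $E$. The solutions correspond to the infinite runs without bad states. Such a run exists exactly when some path from the initial state reaches and completes a cycle without meeting a bad state. This path can be guessed while storing a constant number of states, and Savitch's theorem gives the bound. \qed
\end{proof}

\begin{lemma}\label{lem:fold}
In cases (O) and (M), let $d$ bound $|e|$ for the maps $\pm x+e$, respectively $\pm\lambda^ex$, in the atoms of $\Sy$. One can nondeterministically construct an $h$-ary discrete system of span at most $d+2$, in time polynomial in $d$ and $(h|\Sy|)^h$, so that $\Sy$ is solvable if and only if some outcome is.
\end{lemma}
\begin{proof}
The set $W\setminus\{0\}$ is the disjoint union of the ranges of $O(h|\Sy|)$ strictly monotone sequences $\rho:\NN\to\RR$, which we call \emph{rays}:
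\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(O)} & \rho(n)=\pm(w+n), & w\in W\cap(0,1];\\
\text{(M)} & \rho(n)=\pm w\lambda^{n}\ \text{ and }\ \rho(n)=\pm w\lambda^{-n-1}, & w\in W\cap[1,\lambda).
\end{array}
\]
The number $w$ is the \emph{offset} of the ray. Its \emph{kind} is the choice of sign and formula. We treat the point $0$ as one more ray, defined only at $n=0$. Every ray lies inside $Z$ or avoids $Z$.

For every variable $X$ and ray $\rho$, introduce a variable for $\{n:\rho(n)\in X\}$. Rays of the same kind whose offsets lie in the same gap share their variables. Assignments to the new variables then describe exactly the uniform assignments.

Substitute $\rho(n)$ for $x_i$ and $\rho'(n')$ for $x_j$ in an atom $x_j\bowtie g(x_i)$. In case (M), compare signs first and then take logarithms to base $\lambda$. In either case the result is a truth value, or a comparison of $n'-n$ or $n'+n$ with a real number of absolute value at most $d+2$. The position of this number among the integers is found by comparing the offsets $w,w'$ and, in case (O), also $1-w$ and $1$. A comparison involving $n'-n$ is a Boolean combination of discrete atoms. One involving $n'+n$ is a Boolean combination of $O((d+1)^2)$ atoms $n=c$ and $n'=c'$, because $n,n'\ge0$. Intervals, atoms $x_i\bowtie c$, and atoms involving the ray $0$ turn into comparisons of $n$ with constants.

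The tuples of $W^k$ counted in (\ref{eq:con}) are thus split according to their $k$-tuples of rays. Each part is the set counted in a discrete constraint, where we add the condition $n_i=0$ for the ray $0$. Give the bound $0$ to each part with a ray outside $Z$. For the other parts, guess bounds whose sum is at most $m$. Correctness follows from Lemma~\ref{lem:unif}. \qed
\end{proof}

\begin{proof}[of the upper bounds in Theorems~\ref{thm:tri} and~\ref{thm:all}]
By Lemma~\ref{lem:sys}(b) it suffices to consider systems. Lemma~\ref{lem:re} gives membership in $\Pi^0_1$.

In case (F) with $h$ fixed, $W^h$ has polynomial size. We guess a uniform assignment and check it by Lemma~\ref{lem:unif}, which gives \NP.

In Theorem~\ref{thm:tri}(b), the set $L$ is tame by Lemma~\ref{lem:group}, and $d$ is a constant. For $L=\Mul_{p,\lambda}$, the number $d$ is linear in the input, since writing $\lambda^e$ takes at least $|e|$ bits. In both situations Lemmas~\ref{lem:disc} and~\ref{lem:fold} give polynomial space for fixed $h$.

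For an arbitrary tame $L$ and input size $s$, we have $h\le s$ and $d\le2^{s^{O(1)}}$. The same lemmas then give space $2^{s^{O(1)}}$. In the space bounds, the nondeterministic choices are removed by Savitch's theorem. \qed
\end{proof}

\subsection{Lower bounds}\label{sec:low}

\NP-hardness holds for every $L$, because a propositional formula can be written as a concept $C$ and asserted by $a:C$. For the other lower bounds it suffices, by Lemma~\ref{lem:sys}(a), to construct plain systems.

Let $L$ consist of binary forms. A \emph{local rule} requires that a Boolean combination of statements $g(x)\in B$, with $g\in G_L$, hold for all $x\in\RR$. Plain constraints can express local rules. Indeed, forbidding $\ell=0$ on $B\times(\RR\setminus B')$ and on $(\RR\setminus B)\times B'$ says that $g_\ell(B)=B'$. Hence we can introduce a variable for $g^{-1}(B)$, one generator at a time, and the rule becomes an inclusion between set terms. The cost is polynomial in the size of the rule, with each $g$ written as a word in the generators.

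We use deterministic Turing machines with a one-way infinite tape, whose halting configurations repeat forever. Configurations are words over an alphabet $\Sigma$ that contains the blank $\square$ and letters marked with the head and its state. A further letter $\#$, never visited by the head, delimits the tape. The next content of a cell holding $\beta$, with neighbours $\alpha$ and $\gamma$, is $\delta(\alpha,\beta,\gamma)$. We have $\delta(\alpha,\#,\gamma)=\#$ and $\delta(\square,\square,\square)=\square$. In each simulation below, we require the variables for letters with the accepting state to be empty.

\begin{lemma}\label{lem:space}
Solvability of plain systems is \PSp-hard if $L$ consists of binary forms and $G_L$ is infinite. It is \ESp-hard for $L=\Oct$.
\end{lemma}
\begin{proof}
An infinite $G_L$ contains a map $g$ that is a nontrivial translation or has slope other than $\pm1$. Take a rational $c$ not fixed by $g$, so that the points $g^t(c)$ are distinct. For a machine using cells $1,\dots,N$, with $N$ polynomial, take variables $X_{i,\beta}$. Require $X_{0,\#}=X_{N+1,\#}=\RR$, and $c\in X_{i,\beta}$ when cell $i$ initially holds $\beta$. For $1\le i\le N$, add the rules
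\[
x\in X_{i-1,\alpha}\cap X_{i,\beta}\cap X_{i+1,\gamma}\ \rightarrow\ g(x)\in X_{i,\delta(\alpha,\beta,\gamma)} .
\]
By induction on $t$, every solution has $g^t(c)\in X_{i,\beta}$ whenever cell $i$ holds $\beta$ at time $t$. The required memberships, together with these, already satisfy all the rules. So the system is solvable exactly when the machine does not accept.

For $\Oct$, let the machine use cells $1,\dots,N-1$, with $N$ exponential, on an input of length $n$. We use the two forms $x_2-x_1-1$ and $x_2-x_1-N$. Require $0,N\in X_\#$ and $[n+1,N-1]\subseteq X_\square$, and put $1,\dots,n$ into the variables given by the initial configuration. Add the rules
\[
x-1\in X_\alpha\ \wedge\ x\in X_\beta\ \wedge\ x+1\in X_\gamma\ \rightarrow\ x+N\in X_{\delta(\alpha,\beta,\gamma)} .
\]
By induction on positions, every solution writes the successive configurations along $\NN$, with $\#$ at the multiples of $N$. If the machine does not accept, we obtain a solution by taking these memberships and putting all nonintegers into $X_\square$. \qed
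\end{proof}

In the next proof, configurations are placed on geometrically growing intervals. This idea is used in \cite{HVW17}, and it is related to the undecidability proofs for successor with doubling \cite{Rob58} and for tilings of Baumslag--Solitar groups \cite{AK13}. We have to carry it out with one arbitrary rational slope.

\begin{lemma}\label{lem:bin}
If a set $L$ of binary forms is not tame, then solvability of plain systems over $L$ is $\Pi^0_1$-hard.
\end{lemma}
\begin{proof}
We follow the two cases of Lemma~\ref{lem:group}.

\emph{Case (ii).} Let $f,g$ be the two maps, and let $c$ be a rational other than their fixed point. The maps commute, and the points $f^ig^j(c)$ are distinct. Given Wang tiles, take pairwise disjoint variables $X_\tau$, one for each tile, whose union contains $c$. Require that, if $x\in X_\tau$, then $f(x)$ carries a tile matching $\tau$ on the right and $g(x)$ carries a tile matching $\tau$ on top. This system is solvable exactly when the quadrant can be tiled, so (K1) applies.

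\emph{Case (i).} After a rational affine change of coordinates, $G_L$ contains $x+1$ and $\lambda x$ with $\lambda>1$. Passing to a power, we assume $\lambda=a/b\ge2$, in lowest terms. By conjugation $G_L$ contains $x+\lambda$, and hence also $x+1/b$.

Put $\kappa(n)=\lfloor\lambda n\rfloor$. The \emph{block} of $n\in\NN$ consists of the positions $\kappa(n),\dots,\kappa(n+1)-1$. Its length is at least $2$ and depends only on $j=n\bmod b$. Its positions are $g_{j,0}(n),g_{j,1}(n),\dots$, where
\[
g_{j,i}(x)=\lambda x-(\lambda j-\lfloor\lambda j\rfloor)+i .
\]
These finitely many maps belong to $G_L$. Let \emph{row} $t$ be the set of integers in $[\kappa^t(3),\kappa^{t+1}(3))$. Row $0$ has at least three positions, and the blocks of the positions of row $t$, taken in order, make up row $t+1$.

Take a machine started on the blank tape, with initial letter $\beta_0$ in cell $1$. Let $\circ$ be a new \emph{filler} letter. We label the integers $n\geq3$ row by row. Row $0$ reads $\beta_0\square\#$, followed by fillers. The block of $n$ reads
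\begin{itemize}
\item[-] fillers only, if $n$ is labelled $\circ$;
\item[-] $\square\#$ followed by fillers, if $n$ is labelled $\#$;
\item[-] $\delta(\alpha,\beta,\gamma)$ followed by fillers, if $n$ is labelled $\beta\in\Sigma$. Here $\alpha$ and $\gamma$ are the nearest nonfillers to the left and right of $n$, with $\alpha=\#$ for $n=3$.
\end{itemize}
At time $t$ the head is in one of the cells $1,\dots,t+1$. By induction, row $t$ without its fillers therefore lists the contents of cells $1,\dots,t+2$ at time $t$, followed by $\#$.

The system has variables $X_\beta$ for the labels, $N_j$ for the residues modulo $b$, and $X^{\mathrm l}_\beta$, $X^{\mathrm r}_\beta$, with $\beta\ne\circ$, for the nearest nonfillers on the left and right. It prescribes the labels of row $0$ and requires $0\in N_0$ and $3\in X^{\mathrm l}_\#$. Its local rules are
\begin{align*}
x\in N_j\ &\rightarrow\ x+1\in N_{(j+1)\bmod b},\\
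x\in X_\beta\cup(X_\circ\cap X^{\mathrm l}_\beta)\ &\rightarrow\ x+1\in X^{\mathrm l}_\beta,\\
x\in X_\beta\cup(X_\circ\cap X^{\mathrm r}_\beta)\ &\rightarrow\ x-1\in X^{\mathrm r}_\beta,\\
x\in N_j\cap B\ &\rightarrow\ g_{j,i}(x)\in X_{\eta_i}.
\end{align*}
In the last rule, $B$ is $X_\circ$, $X_\#$, or $X^{\mathrm l}_\alpha\cap X_\beta\cap X^{\mathrm r}_\gamma$ with $\beta\in\Sigma$. The word $\eta_0\eta_1\ldots$ is the corresponding one in the list above, of the block length determined by $j$.

The sets read off the labelling satisfy all these rules, if we put $2$ into $X^{\mathrm r}_{\beta_0}$. Conversely, suppose that a solution contains the labels of rows $0,\dots,t$. Every letter of $\Sigma$ in row $t$ has its nearest nonfillers within these rows, except for the left neighbour of position $3$, which is prescribed. So the second and third rules supply these letters, and the last rule supplies row $t+1$. Hence every solution contains the whole labelling, and the system is solvable exactly when the machine never accepts. \qed
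\end{proof}

\begin{lemma}\label{lem:ter}
If $L$ contains a form $\ell$ with at least three variables, then solvability of plain systems over $L$ is $\Pi^0_1$-hard.
\end{lemma}
\begin{proof}
Use the set term $\{0\}$ in all places after the third. Then $\ell=0$ reads $x_3=ax_1+bx_2+c$ with $a,b\ne0$. Forbidding this equation on $B_1\times B_2\times(\RR\setminus B_3)$ says that
\[
aB_1+bB_2+c\subseteq B_3 .
\]
Take $B_2=\{0\}$, and apply this to $X',X$ and to their complements. This expresses $aX'+c=X$. Similarly, $B_1=\{-c/a\}$ lets us express $bY'=Y$. So, with fresh variables $X',Y'$, we can express $X+Y\subseteq V$.

Given equations as in (K2), introduce a variable for each subterm of the $\varphi_i$. Require it to include the constant, union, intersection, or sum that it stands for. Require also that $X_i$ include the variable of $\varphi_i$, and that $X_1=\emptyset$. By monotonicity, any subsets of $\RR$ satisfying the inclusions contain the least solution. The least solution itself satisfies them. Thus the system is solvable exactly when $X_1$ is empty in the least solution. \qed
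\end{proof}

Together with Lemma~\ref{lem:group}, Lemmas~\ref{lem:space}--\ref{lem:ter} complete the proofs of Theorems~\ref{thm:tri} and~\ref{thm:all}. By Lemma~\ref{lem:re}, both theorems also hold with $\QQ$ as the data domain.

\begin{remark}
The lower bounds beyond \NP\ are due to the complement of concrete roles. Without it, a model remains a model when all concrete roles are restricted to the constants of the knowledge base. The $h$-ary consistency problem is then in \NP\ for every $L$.

Union and intersection of concrete roles, on the other hand, can be dispensed with when $h\ge3$. The axioms $T\sqsubseteq P_1$, $T\sqsubseteq P_2$, and $\top\sqsubseteq{\leq_0}P_1,P_2,\neg T.(x_1=x_2\wedge x_2=x_3)$ define $T$ as $P_1\sqcap P_2$, and unions follow by complementation.
\end{remark}

\subsection{Polynomial predicates}

The obstacle of three variables is not specific to linear forms. The next theorem applies, for example, to $x_3=x_1x_2$ and to $x_1^2+x_2^2+x_3^2=1$. The operation $*$ in its proof is the classical coordinate loop of web geometry.

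\begin{theorem}\label{thm:poly}
Let $F\in\QQ[x_1,\dots,x_k]$ have a real zero at which at least three of its partial derivatives are nonzero. If the expressions of $\mathcal{DL}^4(\emptyset)$ may contain atoms $F(x_{i_1},\dots,x_{i_k})=0$, then consistency over $\RR$ is undecidable for $h$-ary knowledge bases, for some fixed $h$.
\end{theorem}
\begin{proof}
Let the three derivatives be the first three. By the implicit function theorem, the zero set is locally a graph over the coordinates other than $x_3$. We may therefore move the zero so that these coordinates are rational. Let the first two be $a$ and $b$, and fix $x_4,\dots,x_k$ at their values. Inside a small box with rational corners, $F=0$ then defines a continuously differentiable function $x_3=f(x_1,x_2)$ whose partial derivatives do not vanish.

Put $e=f(a,b)$. The maps $f(\cdot,b)$ and $f(a,\cdot)$ are strictly monotone, and their ranges contain an open interval $I\ni e$ with rational endpoints. For $u,v\in I$ define
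\[
u*v=f(x,y),\qquad\text{where } f(x,b)=u \text{ and } f(a,y)=v .
\]
This operation is continuous and strictly increasing in each argument, and $u*e=e*u=u$. Its graph is defined by an expression with existentially quantified auxiliary variables.

If $u\in I$ and $u>e$, then $e*e<u<u*u$. So there is a unique $u'\in I$ with $u'*u'=u$, and it satisfies $e<u'<u$. Choose a rational $u_0>e$ in $I$ and put $u_{n+1}=u_n'$. For $1\le m<n$, both $u_m*u_n$ and $u_n*u_m$ lie strictly between $u_m$ and $u_m*u_m=u_{m-1}$. It follows that the points
\[
z_{i,j}=u_{2i+1}*u_{2j+2}\qquad(i,j\in\NN)
\]
are distinct. Indeed, $z_{i,j}$ determines the smaller of the two indices, whose parity tells which argument it belongs to. Strict monotonicity then determines the other argument.

Given Wang tiles, take variables $Y_0,Y_1,Y_2$ and pairwise disjoint variables $X_\tau$. Require that:
\begin{itemize}
\item[-] $u_0\in Y_0$; if $u\in Y_0\cup Y_2$, then $u'\in Y_1$; and if $u\in Y_1$, then $u'\in Y_2$;
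\item[-] if $u\in Y_1$ and $v\in Y_2$, then $u*v$ carries a tile, which matches the tile at $u''*v$ on its right and the tile at $u*v''$ on its top.
\end{itemize}
The conditions are imposed whenever the terms in them are defined. A violation, together with the auxiliary values, is a tuple of bounded length. So the conditions are constraints (\ref{eq:con}) with $m=0$, in which the auxiliary values range over $\RR$.

Every solution tiles the quadrant through the points $z_{i,j}$. Conversely, a tiling gives a solution in which $Y_0=\{u_0\}$, while $Y_1$ and $Y_2$ consist of the $u_n$ with odd and with positive even index. The claim follows from (K1) and the construction of Lemma~\ref{lem:sys}(a). \qed
\end{proof}

\subsection{Adding inequalities and SWRL-rules}

The plain knowledge bases above use their forms only in disequations. We now show that the other comparisons are harmless when they stand alone. Call $\forall P_1,\dots,P_k.(\ell(x_1,\dots,x_k)\lhd0)$ a \emph{convex restriction} if $\lhd$ is $<$, $\le$, or $=$. Here $\ell$ is any form, not necessarily in $L$. The corresponding constraints are also called convex.

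\begin{lemma}\label{lem:ext}
Let $L$ be tame. Solvability remains decidable for systems over $L$ extended with convex constraints and with constraints $|\{\bar x\in B_1\times\dots\times B_k:E(\bar x)\}|\ge m$, in which $E$ may use arbitrary forms.
\end{lemma}
\begin{proof}
We first replace the new constraints by real parameters. A lower bound $m$ asks for $m$ tuples of parameters that belong to $B_1\times\dots\times B_k$, are distinct, and satisfy $E$.

Next, let $\ell=\sum_i a_ix_i+b$. We have $\ell\le0$ on $B_1\times\dots\times B_k$ exactly when some $B_i$ is empty, or there are $s_1,\dots,s_k$ such that $\ell(\bar s)\le0$ and $a_ix\le a_is_i$ for all $i$ and all $x\in B_i$. To see this, let $a_is_i$ be the supremum of $a_iB_i$. For $\ell<0$ we require in addition that $s_i\notin B_i$ for some $i$. This can be achieved: if $\ell(\bar s)=0$, some supremum is not attained, and otherwise $s_1$ can be moved slightly. An equation is a pair of inequalities.

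After finitely many case distinctions, we have a system $\Sy(\bar s)$ over $L$ with parameters among its interval endpoints, and a Boolean combination $\Phi(\bar s)$ of linear comparisons. We must decide whether $\Sy(\bar s)$ is solvable for some $\bar s$ satisfying $\Phi$.

We work in case (O) or (M). Lemma~\ref{lem:unif} and the correctness of Lemma~\ref{lem:fold} do not depend on $\Gamma$ being rational. Each parameter is $s_i=\rho_i(n_i)$ for a ray $\rho_i$ inside $Z$, which has an offset $w_i$ unless $s_i=0$. The \emph{shape} of $\bar s$ records which parameters are $0$, the kinds of the rays of the others, and the order relations among the offsets of all rays inside $Z$. These offsets are fixed rationals, the numbers $w_i$, and, in case (O), the nonzero numbers $1-w_i$. So there are finitely many shapes, each given by a linear condition on $\bar w$.

For a fixed shape, the discrete systems of Lemma~\ref{lem:fold} depend on $\bar s$ only through the integers $n_i$. The solvability of one of them is a monadic second-order condition on $\bar n$ over $(\NN,<)$. By (K3), it defines a computable semilinear set $\Lambda$. It remains to decide whether $\Phi$ holds for some $\bar n\in\Lambda$ and some $\bar w$ of the given shape.

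In case (O), a nonzero parameter is $\pm(w_i+n_i)$. Eliminating $\bar w$ by the Fourier--Motzkin method leaves a Presburger sentence. In case (M), put $y_i=\lambda^{n_i}$, so that a nonzero parameter is $\pm w_iy_i$ or $\pm w_i/(\lambda y_i)$. The tuple $\bar n$ lies in a linear set $\bar b+\sum_j\NN\bar q_j$ exactly when there are $z_j\in\lambda^\ZZ$ with $z_j\ge1$ and $y_i=\lambda^{b_i}\prod_jz_j^{q_{j,i}}$ for all $i$. Hence (K4) applies. \qed
\end{proof}

As in \cite{CLNS15}, an SWRL-rule is a universally quantified implication between conjunctions of concept, role, datatype, equality, and inequality atoms. We also allow $L$-expressions over its data variables as atoms. The variables range over the whole abstract domain or over $\RR$, with no safety condition.

Let $\sroiq(L)$ be $\sroiq$ \cite{HKS06} extended with the \emph{data concepts} ${\leq_m}P_1,\dots,P_k.E$, for $L$-expressions $E$, and with the convex restrictions, which we also count as data concepts. They may occur wherever a concept may. The $P_i$ are built from concrete role names by Boolean operators and range restrictions. Inclusions, functionality, and assertions for concrete roles are expressible by data concepts.

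\begin{theorem}\label{thm:ext}
For each of the following logics over $\RR$, consistency is decidable if and only if $L$ is tame:
\begin{itemize}
\item[(a)] $\DLL$ with SWRL-rules and with all convex restrictions on the right-hand side of inclusion axioms;
\item[(b)] $\sroiq(L)$.
\end{itemize}
\end{theorem}
\begin{proof}
Both logics express the plain knowledge bases, so tameness is necessary by Theorem~\ref{thm:all}. Let $L$ be tame.

(a) Rules are universal, so the restriction to named elements in Lemma~\ref{lem:sys}(b) preserves them. Split each rule so that its head is one atom, and instantiate its abstract variables in all ways. Replace each data constant $c$ in a role atom by a new variable $x$, adding $x=c$ to the body. An instance then says that no tuple of values satisfies the body and falsifies the head. This is a truth value or a constraint (\ref{eq:con}) with $m=0$. Lemma~\ref{lem:ext} decides the resulting systems.

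(b) We use the datatype reasoner as an oracle, as in \cite{PH03,MH08}. For each assignment of truth values to the data concepts of the knowledge base, Lemma~\ref{lem:ext} decides whether one element can realize it; a false data concept is a lower bound constraint. Replace the data concepts by fresh concept names, and add inclusion axioms that exclude the unrealizable assignments. The data values of different elements can be chosen independently, so consistency is unchanged. The result is an $\sroiq$-knowledge base, whose consistency is decidable \cite{HKS06}. \qed
\end{proof}

Part (a) and the lower bound for plain knowledge bases also classify sets of individual comparisons, which need not be closed under Boolean operations.

\begin{corollary}
Let $\Pi$ be a set of comparisons $\ell<0$, $\ell\le0$, $\ell=0$, or $\ell\neq0$, where each $\ell$ is a form. Extend $\DL$ over $\RR$ with union and intersection of concrete roles and with the axioms $C\sqsubseteq\forall P_1,\dots,P_k.\pi$ for $\pi\in\Pi$. Consistency is decidable if and only if the set of forms occurring in the disequations of $\Pi$ is tame.
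\end{corollary}

\section{Conclusions and Future Work}\label{sec:concl}

We have determined the limits of the extension of $\DL$ proposed in \cite{CLNS15} for linear datatype groups over the reals. Decidability survives exactly for the forms $\pm x\pm y+c$ and for signed powers of one scaling about one point. For finitely many forms and bounded arity, the \NP\ bound survives only for the order and at most one reflection, unless $\NP=\PSp$. In the decidable cases, arbitrary linear equations and inequalities can still be used, one at a time, in universal restrictions.

Three problems are not addressed here. The first is the integer datatype, where affine maps need not be bijections and relocations are unavailable. The second is that of nonlinear predicates in two variables, which Theorem~\ref{thm:poly} does not cover. The third is the exact complexity of the decidable logics in Theorem~\ref{thm:ext}.

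\end{document}
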